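# Spectral Resonances and the Optimal Regret of Time-Varying Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret guarantees for Time-Varying Bayesian Optimization (TVBO) are usually expressed through the amount of information that the objective reveals over time. Does this amount determine how well the maximizer can be tracked? We show that it does not, because the regret also depends on the additive structure of the temporal spectrum. For an RBF spatial kernel and every stationary temporal kernel, we bound the optimal regret from below using the translations that preserve the spectrum, and from above using the additive resonances between its frequencies. This yields rates that are sharp up to logarithms. Over $n$ steps, a sum of $L$ cosines costs $L+\sqrt n$ if its frequencies are generic, but $\sqrt{Ln}$ if they form a full set of harmonics. Kernels with the same information rate $\rho$ can have an optimal regret per step of order $\rho^\alpha$ for any $\alpha\in[1/2,1]$. At $\alpha=1$, one query per step does as well as an oracle that explores for free.

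## 1 Introduction

A TVBO algorithm follows the maximizer of a changing function $f(x,t)$ from one noisy evaluation per step. The function is modeled as a Gaussian process (GP) whose covariance is the product of a spatial kernel $k_S$ and a temporal kernel $k_T$ (Bogunovic et al., 2016).

Bardou and Thiran (2025) identified which of the usual temporal kernels allow a vanishing average regret. When the *information rate* $\rho$ of $k_T$ is positive, every algorithm has linear regret. When $k_T$ is a sum of $L$ cosines and $k_S$ is an RBF kernel, GP-UCB has regret $\tilde O(\sqrt{Ln})$. This is an instance of the bound $\tilde O(\sqrt{n\gamma_n})$ in terms of the maximum information gain $\gamma_n$ (Srinivas et al., 2010; Krause and Ong, 2011), which also underlies the recent guarantees of Mandl and Kekkonen (2026). Bardou and Thiran ask whether $\rho$ measures the difficulty of tracking quantitatively. They also ask how to close the gap between point queries and an oracle that observes whole slices of $f$.

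Consider two objectives, each made of $L=\sqrt n$ rhythms of equal power. The frequencies of the first are the harmonics of a common period, and those of the second are drawn at random. Both have information gain $\tilde\Theta(\sqrt n)$, so the known guarantee is $\tilde O(n^{3/4})$ for both. We prove that this is optimal for the first, whereas the second can be tracked with regret $\tilde O(\sqrt n)$, the price of optimizing a single static function.

The explanation is that the maximizer moves, so that following it already explores the domain. What these queries cannot detect is a small spatial displacement of the objective, because the gradient vanishes at the maximizer. A displacement that oscillates at frequency $\lambda$ translates the temporal spectrum by $\lambda$. It is plausible under the prior only if the translated spectrum overlaps the original one. Harmonics allow many such translations, and random frequencies allow almost none.

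We turn this picture into bounds involving three numbers: the number $N_n$ of rhythms, the number $P_n$ of symmetries and the number $Q_n$ of resonances of the spectrum (Section 2.3). Our contributions are the following.

1. **Lower bound on the regret.** Every algorithm has expected regret $\tilde\Omega(N_n+\sqrt{nP_n})$ (Theorem 3.1).
2. **Upper bound on the regret.** The greedy rule or GP-UCB, mixed with occasional uniform queries, has expected regret $\tilde O(N_n+\sqrt{nQ_n})$ (Theorem 4.1). Up to logarithms, this is never worse than $\sqrt{n\gamma_n}$, and it can be as small as $\gamma_n$.
3. **Sharp rates for rhythmic objectives.** The optimal regret is $\tilde\Theta(L+\sqrt n)$ for generic frequencies and $\tilde\Theta(\sqrt{Ln})$ for a full set of harmonics (Corollary 5.1).
4. **Answers to both questions.** The information rate determines the regret of the oracle in our examples, but not that of point queries. Among kernels with the same $\rho$, the ratio of the two ranges from polylogarithmic to $\tilde\Theta(\rho^{-1/2})$ (Corollary 5.2).

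**Table 1.** Optimal expected regret up to logarithmic factors. The last column gives the long-run regret per step, with logarithms in $1/\rho$.

| | Any $k_T$ | $L$ random frequencies | $L$ harmonics | $L$ Sidon bands |
|---|---|---|---|---|
| Oracle | $N_n$ | $L$ | $L$ | $\rho$ |
| Point queries, lower bound | $N_n+\sqrt{nP_n}$ | $L+\sqrt n$ | $\sqrt{Ln}$ | $\sqrt{\rho/L}$ |
| Point queries, upper bound | $N_n+\sqrt{nQ_n}$ | $L+\sqrt n$ | $\sqrt{Ln}$ | $\sqrt{\rho/L}$ |

## 2 Background and Core Assumptions

### 2.1 Time-Varying Bayesian Optimization

**Protocol.** Let $\mathcal S=[0,1]^d$, let $\Delta>0$ be the sampling period, and write $f_t=f(\cdot,t\Delta)$. At step $t\in[n]=\{1,\dots,n\}$, the algorithm picks $x_t\in\mathcal S$ and observes $f_t(x_t)$ plus independent $\mathcal N(0,\sigma_0^2)$ noise. It knows the prior. The query $x_t$ is a measurable function of the past observations and of a random seed independent of $f$ and of the noise. We denote by $\mu_{t-1}$ and $\sigma_{t-1}$ the posterior mean and standard deviation of $f_t$ before step $t$.

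**Performance.** Let $r_t=\max f_t-f_t(x_t)$ and $R_n=\sum_{t\le n}r_t$. The *optimal regret* $R_n^*$ is the infimum of $\mathbb E R_n$ over all algorithms. Restarting shows that $R_n^*$ is subadditive, so the *regret slope* $\lim_n R_n^*/n=\inf_n R_n^*/n$ exists.

**Oracle.** After each step, the *oracle* also observes noisy values of $f_t$ at a fixed number (at least one) of additional points of its choice, free of regret. Observing the whole slice on a fixed grid, as in Bardou and Thiran (2025), is one strategy of this kind. We denote the optimal regret of the oracle by $R_n^{\rm or}$.

### 2.2 Core Assumptions

**Assumption 2.1 (Prior).** The objective is a centered GP with covariance $k_S(x,x')k_T(t-t')$. The temporal kernel $k_T$ is any stationary correlation function, and $k_S(x,x')=\exp(-\|x-x'\|^2/(2l^2))$.

Throughout, $g\sim\mathcal{GP}(0,k_S)$ and $n\ge3$. Constants $c,C>0$ depend only on $d$, $l$ and $\sigma_0$, and on the number of free queries in the case of the oracle. In particular, **they never depend on $k_T$**. We write $a\lesssim b$ for $a\le Cb$, and $a\lessapprox b$ for $a\le C(\log n)^Cb$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide the same factors unless stated otherwise.

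### 2.3 Additive View of the Temporal Kernel

By Herglotz's theorem, $k_j:=k_T(j\Delta)=\int e^{\mathrm ij\theta}d\nu(\theta)$ for an even probability measure $\nu$ on the circle $\mathbb R/2\pi\mathbb Z$. Let $K=(k_{s-t})_{s,t\in[n]}$. If $s_\Delta$ is the density of the absolutely continuous part of $\nu$ with respect to $d\theta/2\pi$, the information rate is
$$\rho=\frac1{4\pi}\int_{-\pi}^{\pi}\log\left(1+s_\Delta(\theta)/\sigma_0^2\right)d\theta .$$
This integral does not change when the frequencies are rearranged. Our last two definitions do.

A horizon $n$ resolves frequencies up to about $1/n$. We therefore cut the circle into $n$ half-open *bins* $I_a$ of length $2\pi/n$, centered at $\theta_a=2\pi a/n$ for $a\in\mathbb Z_n$. We set $\nu_a=\nu(I_a)$.

**Definition 2.2 (Rhythms).** The number of rhythms is $N_n=\sum_a\min(1,n\nu_a)$. The set of heavy bins is $\Lambda_n=\{a:n\nu_a\ge1\}$, which is nonempty.

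**Definition 2.3 (Symmetries).** Let $\nu^\lambda$ be the translate of $\nu$ by $\lambda$. We call $\lambda$ a symmetry if the positive part of $\nu^\lambda-2\nu$ has mass at most $N_n/n$. We let $P_n$ be the number of bins that contain a symmetry.

**Definition 2.4 (Resonances).** For $\Lambda\subset\mathbb Z_n$, let
$$Q(\Lambda)=\max_{z\in\mathbb Z_n}\ \sum_{a,b\in\Lambda}\nu_{a-b+z}.$$
The number of resonances is $Q_n=Q(\Lambda_n)$.

Since $0$ is a symmetry, $P_n\ge1$. Averaging over $z$, and separately summing over $b$ first, gives
$$|\Lambda|^2/n\le Q(\Lambda)\le|\Lambda|.$$
If $\nu$ is uniform on the bins of $\Lambda$, then $|\Lambda|\,Q(\Lambda)$ is the largest number of ways of writing a bin as $a'-a+b$ with $a,a',b\in\Lambda$. It is large for arithmetic progressions and small for random sets.

## 3 Symmetries Force Exploration

**Theorem 3.1.** *Under Assumption 2.1,*
$$R_n^*\ \ge\ cN_n+\frac{c\sqrt{nP_n}}{\log^C(e+n/P_n)} .$$

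The proof is in Appendix B and has three parts.

1. A Gaussian decomposition shows that the regret at step $t$ is at least a constant times the one-step prediction error of the temporal process. These errors add up to at least $cN_n$.
2. An algorithm with small regret queries points where $\nabla f_t$ is small. It therefore learns little about perturbations of the form $\tau(s-t)\,\partial_1f(x,s)$.
3. If $\tau$ is built from $P_n$ symmetries, such a perturbation is plausible under the prior and affects only about $n/P_n$ steps. The gradient at $x_t$ then keeps a posterior variance of order $P_n/R_n$. This forces $R_n/n$ to be at least of that order, up to logarithms.

**Relation to Existing Lower Bounds.** Let $e_{t-1}$ be the error of predicting the temporal process from its last $t-1$ noisy values. The first part gives the explicit inequality
$$\mathbb E r_t\ge\tfrac12\,e_{t-1}\,\mathbb E[\max g].$$
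The constant of Bardou and Thiran (2025, Theorem 3.1) is exponentially small in the inverse of the limiting prediction error. Since $P_n\ge1$, Theorem 3.1 also gives $\tilde\Omega(\sqrt n)$ for every temporal kernel.

Spatial shifts were used for static lower bounds by Scarlett (2018), and the lack of information at the optimum is familiar in dynamic pricing (Keskin and Zeevi, 2014). The new ingredient here is to modulate the shift by the symmetries of the spectrum.

## 4 Non-Resonant Objectives Explore Themselves

Fix a nonempty set $\Lambda\subset\mathbb Z_n$, and let
$$B=|\Lambda|+n\sum_{a\notin\Lambda}\nu_a+\sqrt{nQ(\Lambda)},\qquad p_t=\min\left(1,\ (\log n)^{C_0}B/t\right).$$

**Algorithm.** At step $t$, with probability $p_t$, query a uniform point of $\mathcal S$. Otherwise, query a maximizer of $\varphi_t=\mu_{t-1}+\beta_t^{1/2}\sigma_{t-1}$. Any deterministic choice $0\le\beta_t\le(\log n)^2$ is allowed, including the greedy rule $\beta_t=0$.

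**Theorem 4.1.** *Under Assumption 2.1, there is a constant $C_0$ such that this algorithm satisfies $\mathbb E r_t\lesssim p_t$ for all $t\le n$. In particular $\mathbb ER_n\lessapprox B$, and the choice $\Lambda=\Lambda_n$ gives*
$$R_n^*\ \lessapprox\ N_n+\sqrt{nQ_n}.$$

The proof is in Appendix C. The maximizer of a stationary GP visits the whole domain. A linear predictor of $f_t$ designed for uniform queries can therefore be run on the past maximizers instead. Its bias is driven by a nonlinear function of the past slices of $f$, whose spectrum is a mixture of convolution powers of $\nu$.

Only the part of the bias that falls back on the rhythms of $f$ matters, and this part is controlled by $Q(\Lambda)$. The uniform queries are used to remove it. An induction then shows that the actual queries stay close enough to the maximizers for this argument to apply.

Appendices B and C also identify the regret of the oracle.

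**Proposition 4.2.** *Under Assumption 2.1, $N_n\lesssim R_n^{\rm or}\lessapprox N_n$. Hence point queries match the oracle up to logarithms whenever $Q_n\lessapprox N_n^2/n$.*

**Relation to Existing Upper Bounds.** We have $Q_n\le N_n$, and $N_n\lesssim\gamma_n$ by (B.2) below. Theorem 4.1 thus recovers $\tilde O(\sqrt{n\gamma_n})$ in expectation for every temporal kernel. Our improvement uses the randomness of $f$, so it is compatible with the worst-case lower bound of Ma and Scarlett (2026) for kernel bandits. Min and Russo (2023) give a different bound, in terms of the entropy rate of the optimal action. For static objectives, Iwazaki (2025) exploits quadratic growth at the maximizer, as we also do.

Diverse contexts are known to make exploration unnecessary in linear contextual bandits (Kannan et al., 2018; Bastani et al., 2021). The closest result we know is that of Chai et al. (2024), who obtain a dimension-free $\sqrt n$ term in linear contextual pricing because only one direction needs deliberate exploration. Those works use randomly drawn or randomly perturbed contexts and parametric rewards. Here the rewards are nonparametric and time is deterministic, so diversity must be deduced from the arithmetic of the frequencies.

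Our predictor is Szegő's outer-function construction (Grenander and Szegő, 1958). Applying it twice is reminiscent of the autoconvolution argument of Harchaoui et al. (2015).

## 5 The Information Rate Does Not Set the Price of Tracking

The two bounds meet at both extremes of additive structure. The following results are proved in Appendix D.

**Corollary 5.1 (Rhythmic kernels).** *Let $1\le L<n/2$.*

1. *Let $k_j=L^{-1}\sum_{i\le L}\cos(j\omega_i)$, where the $\omega_i$ are drawn independently and uniformly on the circle and are known to the algorithm. With probability at least $1-3/n$ over this draw, $R_n^*=\tilde\Theta(L+\sqrt n)$.*
2. *Let $k_j=(2L+1)^{-1}\sum_{|i|\le L}\cos\left(2\pi ij/(2L+1)\right)$. Then $R_n^*=\tilde\Theta(\sqrt{Ln})$.*

*In both cases $\gamma_n=\tilde\Theta(L)$ and $R_n^{\rm or}=\tilde\Theta(L)$.*

The factor $\sqrt L$ in the guarantee of Bardou and Thiran (2025, Corollary 4.3(i)) is thus necessary for some frequencies, but not for most. Up to $\sqrt n$ generic rhythms cost no more than one.

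We now turn to positive information rates. A set of integers is a *Sidon set* if its nonzero differences are distinct. For every $L$, there is such a set $A\subset[1,8L^2]$ of size $L$ (Erdős and Turán, 1941, with Bertrand's postulate).

Let $\mathsf b$ be the probability density proportional to $\exp(-1/(1-4x^2))$ on $(-1/2,1/2)$. For integers $q$ and $1\le L<q/16$, put $M=2qL$. Let $k^{q,L}$ be the band-limited kernel whose spectral measure $\nu$ has density
$$s_\Delta(\theta)=q\sum_{a\in A\cup(-A)}\mathsf b\left(\frac{M\theta}{2\pi}-a\right),\qquad|\theta|\le\pi .$$

**Corollary 5.2 (Same information rate, different slopes).** *Let $q$ be large enough, and let $\tilde\Theta$ hide powers of $\log q$ only.*

1. *The information rate of $k^{q,L}$ does not depend on $L$, at any noise level, and $\rho=\Theta(q^{-1}\log q)$.*
2. *The regret slope of the oracle is $\tilde\Theta(\rho)$.*
3. *The regret slope of point queries is $\tilde\Theta(\sqrt{\rho/L})$.*

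*As $L$ ranges from $1$ to $q/16$, the latter slope takes the value $\tilde\Theta(\rho^\alpha)$ for every $\alpha\in[1/2,1]$.*

Consequently, no function of $\rho$ determines the regret slope up to logarithms, even if $\rho$ is known at all noise levels. The gap with the oracle cannot be closed when $L=1$, and the algorithm of Section 4 closes it up to logarithms when $L$ is of order $q$.

## 6 Conclusion

The amount of information in a time-varying objective places its optimal regret between $N_n$ and $\sqrt{nN_n}$, up to logarithms. Its position in this range depends on how the frequencies add up. Symmetries create directions that exploitation cannot reveal. Without resonances, the motion of the maximizer does almost all of the exploration.

Our bounds do not match for every spectrum. A flat band with sharp edges has many resonances but few symmetries, and we do not know its optimal regret. We have not optimized the logarithmic factors. The proofs also use the smoothness of the RBF spatial kernel and a known, separable prior. Rougher spatial kernels and unknown frequencies are natural next cases.

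## References

- Bardou, A. and Thiran, P. (2025). Asymptotic performance of time-varying Bayesian optimization. arXiv:2505.13012.
- Bastani, H., Bayati, M. and Khosravi, K. (2021). Mostly exploration-free algorithms for contextual bandits. *Management Science* 67.
- Bogunovic, I., Scarlett, J. and Cevher, V. (2016). Time-varying Gaussian process bandit optimization. *AISTATS*.
- Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae* 30.
- Chai, J., Duan, Y., Fan, J. and Wang, K. (2024). Localized exploration in contextual dynamic pricing achieves dimension-free regret. arXiv preprint.
- Erdős, P. and Turán, P. (1941). On a problem of Sidon in additive number theory, and on some related problems. *J. London Math. Soc.* 16.
- Grenander, U. and Szegő, G. (1958). *Toeplitz Forms and Their Applications*. University of California Press.
- Harchaoui, Z., Juditsky, A., Nemirovski, A. and Ostrovsky, D. (2015). Adaptive recovery of signals by convex optimization. *COLT*.
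- Iwazaki, S. (2025). Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. *NeurIPS*.
- Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- Kannan, S., Morgenstern, J., Roth, A., Waggoner, B. and Wu, Z. S. (2018). A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*.
- Keskin, N. B. and Zeevi, A. (2014). Dynamic pricing with an unknown demand model: asymptotically optimal semi-myopic policies. *Operations Research* 62.
- Krause, A. and Ong, C. S. (2011). Contextual Gaussian process bandit optimization. *NeurIPS*.
- Ma, C. and Scarlett, J. (2026). A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
- Mandl, M. and Kekkonen, H. (2026). Sharper regret bounds for time-varying Gaussian process bandits with constant exploration. arXiv:2608.18863.
- Min, S. and Russo, D. (2023). An information-theoretic analysis of nonstationary bandit learning. arXiv:2302.04452.
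- Scarlett, J. (2018). Tight regret bounds for Bayesian optimization in one dimension. *ICML*.
- Srinivas, N., Krause, A., Kakade, S. and Seeger, M. (2010). Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*.
- Steinwart, I., Hush, D. and Scovel, C. (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inf. Theory* 52.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

## A Gaussian and Spectral Background

### A.1 Posterior Variances

Let $H_S$ be the reproducing kernel Hilbert space of $k_S$ on $\mathcal S$. Let $H_T$ be the range of $K$, with $\|b\|_{H_T}^2=b^\top K^+b$, and let $H=H_S\otimes H_T$. For $h\in H$, we write $h_s=h(\cdot,s)$.

Let $\mathcal G_t$ be generated by the seed and the first $t-1$ observations. Given $\mathcal G_t$, the law of $f$ is the GP posterior at the realized design. Its covariance is the reproducing kernel of the norm
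$$\|h\|_t^2=\|h\|_H^2+\sigma_0^{-2}\sum_{s<t}h_s(x_s)^2 .$$
Hence, for any $\mathcal G_t$-measurable linear combination $\ell$ of point values or derivatives,
$$\mathrm{Var}[\ell(f)\mid\mathcal G_t]=\sup\{\ell(h)^2:\|h\|_t\le1\}.\tag{A.1}$$
Once the design is fixed, this is a deterministic identity. **We may therefore test it with functions $h$ that depend on $f$.**

Expanding $h$ in an orthonormal basis of $H_S$ and using Cauchy–Schwarz in $H_T$ gives, for all complex $z_s$,
$$\Big\|\sum_sz_sh_s\Big\|_{H_S}^2\le\|h\|_H^2\int\Big|\sum_sz_se^{\mathrm is\theta}\Big|^2d\nu(\theta).\tag{A.2}$$

We also need the large sieve inequality. If a positive measure $\nu'$ gives mass at most $\kappa$ to each bin, then
$$\Big\|\Big(\textstyle\int e^{\mathrm i(s-t)\theta}d\nu'\Big)_{s,t\in[n]}\Big\|\lesssim n\kappa.\tag{A.3}$$
Indeed, a trigonometric polynomial $p$ with frequencies in $[n]$ satisfies $\sup_{I_a}|p|^2\le\frac n{2\pi}\int_{I_a}|p|^2+2\int_{I_a}|pp'|$. Sum over $a$ and apply Parseval's identity.

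### A.2 The RBF Kernel

The functions
$$\psi_\alpha(x)=e^{-\|x\|^2/(2l^2)}\frac{x^\alpha}{l^{|\alpha|}\sqrt{\alpha!}},\qquad\alpha\in\mathbb N^d,$$
form an orthonormal basis of $H_S$ (Steinwart et al., 2006). Thus $f_s=\sum_\alpha X_\alpha(s)\psi_\alpha$ with independent $X_\alpha\sim\mathcal N(0,K)$. For $J\ge1$, let $\Pi_J$ be the orthogonal projection of $H_S$ onto $V_J=\mathrm{span}\{\psi_\alpha:|\alpha|\le J\}$. We use the same symbol for the truncation of the series of $f_s$. The following facts are standard.

- **(S1)** The norms $\|\psi_\alpha\|_{C^2}$ decay faster than exponentially, so $\sum_{|\alpha|>J}\|\psi_\alpha\|_{C^2}\lesssim e^{-J}$. In particular, $\|u\|_{C^2}\lesssim\|u\|_{H_S}$ and $\|u-\Pi_Ju\|_{C^2}\lesssim e^{-J}\|u\|_{H_S}$. Moreover, $\|g\|_{C^2}$ has Gaussian tails by Fernique's theorem.
- **(S2)** By the Markov and Nikolskii inequalities for polynomials, $\|u\|_{C^1}\lesssim J^{d+2}\|u\|_{L^2(\mathcal S)}$ for $u\in V_J$.
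- **(S3)** On any box, $\bigcup_JV_J$ is dense in $C^2$. Hence $g$, extended to a stationary field on $\mathbb R^d$, lies in any given $C^2$-ball on that box with positive probability.
- **(S4)** Let $\alpha^\pm$ be $\alpha$ with its first entry changed by $\pm1$. Multiplication by the first coordinate maps $\psi_\alpha$ to $l\sqrt{\alpha_1+1}\,\psi_{\alpha^+}$, and $l\,\partial_1\psi_\alpha=\sqrt{\alpha_1}\,\psi_{\alpha^-}-\sqrt{\alpha_1+1}\,\psi_{\alpha^+}$.

### A.3 Maximizers

Call a function $u$ *stable* if there is a point $x^*(u)\in\mathcal S$ such that $u(x^*(u))-u(x)\ge\frac12\|x-x^*(u)\|^2$ for all $x\in\mathcal S$. Let $\mathrm{Lip}$ denote the Lipschitz constant on $\mathcal S$.

**Lemma A.1.**

1. *There is a measurable weight $0\le\varpi\lesssim1$, vanishing on unstable functions, such that $\mathbb E[\varpi(g)\,u(x^*(g))]=\int_{\mathcal S}u$ for all bounded measurable $u$.*
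2. *If $u$ is stable and $x$ maximizes $\varphi$, then $\|x-x^*(u)\|\le2\,\mathrm{Lip}(\varphi-u)$.*
3. *For $\delta\in(0,1]$, there is a functional $W_\delta\ge0$ with $\mathbb EW_\delta(g)\lesssim\delta^2$ and the following property. If $x$ maximizes a function $\varphi$ with $\mathrm{Lip}(\varphi-g)\le\delta$, then $\max g-g(x)\le W_\delta(g)$.*

*Proof.* (1) Let $\mathcal C$ be the event that $\nabla^2g\preceq-I$ on $[-2,2]^d$ and that $g$ has a critical point $z\in[-\frac12,\frac12]^d$. By (S3), applied near $-\|x\|^2$, it has positive probability.

Let $y\in[-\frac12,\frac32]^d$. The field $g(\cdot-y)$ has the law of $g$. On $\mathcal C\cap\{y+z\in\mathcal S\}$, it is stable with maximizer $y+z$. Averaging over $y$ gives, for every Borel set $E\subset\mathcal S$,
$$\mathbb P[g\text{ is stable},\ x^*(g)\in E]\ge2^{-d}\,\mathbb P[\mathcal C]\,\mathrm{vol}(E).$$
Lebesgue measure thus has a bounded density with respect to the measure on the left. On stable functions, let $\varpi$ be this density evaluated at the maximizer.

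(2) Let $x^*$ maximize $u$. Since $\varphi(x)\ge\varphi(x^*)$,
$$u(x^*)-u(x)\le\mathrm{Lip}(\varphi-u)\,\|x-x^*\|.\tag{A.4}$$
Combine this with stability.

(3) By density, choose $u_1,\dots,u_d\in H_S$ so close in $C^1$ to the coordinate functions that $\max_i|u_i(x)-u_i(y)|\ge\|x-y\|/(2\sqrt d)$. Put $\delta'=4\sqrt d\,\delta$ and
$$W_\delta(g)=\sum_{i\le d}\big[\max(g+\delta'u_i)+\max(g-\delta'u_i)-2\max g\big].$$
Each term is nonnegative by convexity. Let $r=g(x^*)-g(x)$, where $x^*$ maximizes $g$. By (A.4), some $i$ satisfies $\delta'|u_i(x)-u_i(x^*)|\ge2r$. Evaluating one of the first two maxima at $x$ and the other at $x^*$ shows that the $i$th term is at least $r$.

By the Cameron–Martin formula, the $i$th term has expectation $2\,\mathbb E[(e^{-a^2/2}\cosh(aZ)-1)\max g]$, where $a=\delta'\|u_i\|_{H_S}$ and $Z$ is standard normal. The factor in parentheses has second moment $\cosh(a^2)-1\lesssim\delta^4$. Cauchy–Schwarz concludes. ∎

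## B Proof of the Lower Regret Bound

Fix an algorithm and write $R=\mathbb ER_n$.

**Step 1 (The regret dominates the prediction error).** Let $X\sim\mathcal N(0,K)$. Let $e_{t-1}$ be the conditional variance of $X(t)$ given observations of $X(1),\dots,X(t-1)$ in noise of variance $\sigma_0^2$. The scalar version of (A.1) reads
$$e_{t-1}=\sup\Big\{b(t)^2:\|b\|_{H_T}^2+\sigma_0^{-2}\sum_{s<t}b(s)^2\le1\Big\}.$$
Test (A.1) with $h=u\otimes b$, where $\|u\|_{H_S}=1$ and hence $|u|\le1$. On any finite set $\mathcal S'\subset\mathcal S$ with prior covariance matrix $K_S$, this shows that the posterior covariance $\Sigma$ of $f_t$ satisfies $\Sigma\succeq e_{t-1}K_S$.

Given $\mathcal G_t$, draw $V\sim\mathcal N(\mu_{t-1},\Sigma-e_{t-1}K_S)$ on $\mathcal S'$. Draw $g'\sim\mathcal N(0,K_S)$ independently of everything else. Then $V+\sqrt{e_{t-1}}\,g'$ has the unconditional law $\mathcal N(0,K_S)$ of $f_t$. Dividing characteristic functions shows that, unconditionally, $V\sim\mathcal N(0,(1-e_{t-1})K_S)$. By Jensen's inequality,
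$$\mathbb E\max_{\mathcal S'}\mu_{t-1}\le\mathbb E\max V\le\sqrt{1-e_{t-1}}\ \mathbb E\max g .$$
Let $\mathcal S'$ increase to a dense set. Since $\mathbb Ef_t(x_t)=\mathbb E\mu_{t-1}(x_t)$, we obtain
$$\mathbb Er_t\ge\big(1-\sqrt{1-e_{t-1}}\big)\,\mathbb E\max g\ge\tfrac12e_{t-1}\,\mathbb E\max g.\tag{B.1}$$

By the chain rule for determinants, $\sum_te_{t-1}\ge\sigma_0^2\log\det(I+K/\sigma_0^2)$. Rescale $\nu$ on each bin to obtain a measure $\nu'\le\nu$ with bin masses $\min(\nu_a,1/n)$. Its Toeplitz matrix $K'$ satisfies $K'\preceq K$ and $\mathrm{tr}\,K'=N_n$, and $\|K'\|\lesssim1$ by (A.3). Since $\log(1+x/\sigma_0^2)\gtrsim\min(x,1)$,
$$R\gtrsim\log\det(I+K/\sigma_0^2)\gtrsim N_n+\mathrm{tr}\big(K(I+K)^{-1}\big).\tag{B.2}$$
The log-determinant is twice the information gain of a constant design, so $N_n\lesssim\gamma_n$.

For an oracle with $m_0$ free queries per step, the same argument applies with $\sigma_0^2/(m_0+1)$ in place of $\sigma_0^2$. This proves the lower bound of Proposition 4.2.

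**Step 2 (Small regret means small gradients).** Let $x^{(1)}$ be the first coordinate of $x$. Put $\chi(x)=x^{(1)}(1-x^{(1)})$ and $\mathsf Du=\chi\,\partial_1u$. Moving from $x$ by $\chi(x)^2\partial_1u(x)/\|u\|_{C^2}$ along the first axis stays in $\mathcal S$. Taylor's formula then gives
$$(\mathsf Du(x))^2\le2\|u\|_{C^2}\,(\max u-u(x)).$$
Let $\mathcal E=\sum_s\mathbb E(\mathsf Df_s(x_s))^2$. Splitting according to whether $\|f_s\|_{C^2}\le J$ and using (S1) gives, for every integer $J\ge1$,
$$\mathcal E\lesssim JR+ne^{-J}.\tag{B.3}$$

Let $x^\circ$ be the center of $\mathcal S$ and $u_0(x)=-\|x-x^\circ\|^2$. Then $\mathsf D^2u_0(x^\circ)\ne0$. Hence $\max u-u(x)+|\mathsf D^2u(x)|\ge c$ for all $x\in\mathcal S$ and all $u$ in a small $C^2$-ball around $u_0$. By (S3), there is a constant $c_1>0$ such that
$$\mathbb Er_t+\mathbb E|\mathsf D^2f_t(x_t)|\ge c_1\quad\text{for all }t.\tag{B.4}$$

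**Step 3 (A window built from the symmetries).** Write $P=P_n$, and pick symmetries $\lambda_1,\dots,\lambda_P$ in distinct bins. Their opposites are symmetries too, because $\nu$ is even. Define
$$\tau(j)=\frac1P\sum_{i\le P}\cos(j\lambda_i),\qquad T=(\tau(s-t))_{s,t\in[n]}.$$
The matrix $T$ is positive semidefinite with unit diagonal, and $\|T\|\lesssim n/P$ by (A.3). Since $T^2\preceq\|T\|\,T$, we have $\sum_t\tau(s-t)^2\le\|T\|$ for every $s$.

Let $K^\lambda$ be the Toeplitz matrix of $\nu^\lambda$. If $\lambda$ is a symmetry, then $K^\lambda\preceq2K+K''$ for some $K''\succeq0$ with trace at most $N_n$. The entrywise product $K\odot T$ is the average of the matrices $K^{\pm\lambda_i}$. By (B.2),
$$\Upsilon:=\mathrm{tr}\big((K\odot T)(I+K)^{-1}\big)\le2\,\mathrm{tr}\big(K(I+K)^{-1}\big)+N_n\lesssim R.$$

Let $T_t=\mathrm{diag}(\tau(s-t))_{s\in[n]}$. For $X\sim\mathcal N(0,K)$, split $T_tX=Y^t+Z^t$, where
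$$Y^t=K(I+K)^{-1}T_tX\in H_T,\qquad Z^t=(I+K)^{-1}T_tX.$$
A direct computation gives $\mathbb E[\|Y^t\|_{H_T}^2+\|Z^t\|^2]=\mathrm{tr}(T_tKT_t(I+K)^{-1})$. By Schur's product theorem, $\sum_tT_tKT_t=K\odot T^2\preceq\|T\|\,K\odot T$. Hence
$$\sum_t\mathbb E\big[\|Y^t\|_{H_T}^2+\|Z^t\|^2\big]\le\|T\|\,\Upsilon.\tag{B.5}$$

Let $X^\lambda(s)=e^{\mathrm i\lambda s}X(s)$, which has covariance $K^\lambda$. The coordinate $Z^t(t)$ is the average of $e^{-\mathrm i\lambda t}[(I+K)^{-1}X^\lambda](t)$ over $\lambda=\pm\lambda_i$. By Jensen's inequality,
$$\sum_t\mathbb E\,Z^t(t)^2\le\mathrm{tr}\big((K\odot T)(I+K)^{-2}\big)\le\Upsilon.\tag{B.6}$$

**Step 4 (The test functions).** Apply this splitting to each coefficient $X_\alpha$ of $f$, and define $h^t\in H$ by
$$h^t_s=\sum_{|\alpha|\le J}Y^t_\alpha(s)\,\mathsf D\psi_\alpha .$$
Then $h^t_s=\tau(s-t)\,\mathsf Df_s-E^t_s$, where
$$E^t_s=\tau(s-t)\,\mathsf D(f_s-\Pi_Jf_s)+\sum_{|\alpha|\le J}Z^t_\alpha(s)\,\mathsf D\psi_\alpha .$$
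By (S1) and Minkowski's inequality,
$$\mathbb E\|E^t_s\|_{C^1}^2\lesssim\tau(s-t)^2e^{-J}+\mathbb E\,Z^t(s)^2 .$$
By (S4), $\|\mathsf D\psi_\alpha\|_{H_S}^2\lesssim J^3$ for $|\alpha|\le J$. The $X_\alpha$ are independent and centered, so $\mathbb E\|h^t\|_H^2\lesssim J^{d+3}\,\mathbb E\|Y^t\|_{H_T}^2$. Summing over $t$ and using (B.5), we get
$$\sum_t\mathbb E\|h^t\|_t^2\lesssim\frac nP\big(J^{d+3}R+\mathcal E+ne^{-J}\big).\tag{B.7}$$
Since $\tau(0)=1$, inequalities (B.4) and (B.6) give
$$\sum_t\mathbb E|\mathsf Dh^t_t(x_t)|\ge c_1n-R-C\sqrt{n(R+ne^{-J})}.\tag{B.8}$$

**Conclusion.** Let $v_t=\mathrm{Var}[\mathsf Df_t(x_t)\mid\mathcal G_t]$, so that $\sum_t\mathbb Ev_t\le\mathcal E$. By (A.1), $|\mathsf Dh^t_t(x_t)|\le\sqrt{v_t}\,\|h^t\|_t$. By Cauchy–Schwarz, the square of the left side of (B.8) is at most $\mathcal E$ times the left side of (B.7).

Let $R_0=c_2\sqrt{nP}\,J^{-(d+4)/2}$, where $c_2$ is a small constant. Take $J=\lceil C_2\log(e+n/P)\rceil$, with $C_2$ large enough, depending on $c_2$, that $ne^{-J}\le R_0$.

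Suppose that $R\le R_0$. As $R_0\le c_2n$, the right side of (B.8) is at least $c_1n/2$. Using (B.3), we find
$$c_1^2n^2/4\le C\,\frac nP\,J^{d+4}R_0^2=Cc_2^2n^2,$$
where $C$ does not depend on $c_2$ or $C_2$. This is false for small $c_2$. Hence $R>R_0$, which together with (B.2) proves Theorem 3.1. ∎

## C Proof of the Upper Regret Bound

We may assume that $n$ exceeds a constant, since $\mathbb Er_t\lesssim1$ always holds. In this appendix, write
$$L=|\Lambda|,\qquad\varepsilon=\sum_{a\notin\Lambda}\nu_a,\qquad Q=Q(\Lambda),\qquad\Gamma=(\log n)^{C_0}.$$
We take $C_0\ge5$. **The factors hidden in $\lessapprox$ do not depend on $C_0$.** For a sequence $w$, let $\hat w(\theta)=\sum_jw_je^{\mathrm ij\theta}$.

### C.1 A Predictor Adapted to the Rhythms

**Lemma C.1.** *Let $L\log^5n\le t\le n$. There are complex numbers $w_1,\dots,w_m$, with $m\le t/4$, such that:*

1. *$|\hat w|\le4$ and $\int|1-\hat w|^2d\nu\lesssim\varepsilon+n^{-2}$;*
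2. *$\|w\|^2\lessapprox L/t$ and $\max_j|w_j|\lessapprox L/t$;*
3. *the even function $\Xi(x)=\frac1{2\pi}\int|\hat w(y)||\hat w(y+x)|dy$ satisfies $\sup_\theta\int\Xi(\theta+\lambda)d\nu(\lambda)\lessapprox nQ/t^2$;*
4. *$\sum_j|w_j|^2\|h_{t-j}\|_{H_S}^2\lessapprox\|h\|_H^2\,nQ/t^2$ for all $h\in H$.*

*Proof.* Let $M=\lfloor t/\log^3n\rfloor$ and $U=5\log n$, so that $UL\le M\le n/2$. Let $\Lambda'$ be a maximal $(1/M)$-separated subset of $\{\theta_a:a\in\Lambda\}$, and define
$$G(z)=\frac{2U}M\sum_{\theta'\in\Lambda'}\sum_{j=1}^{M-1}\Big(1-\frac jM\Big)e^{-\mathrm ij\theta'}z^j .$$
Let $\mathcal F_M\ge0$ be the Fejér kernel, which satisfies $\mathcal F_M(x)\ge4M/\pi^2$ for $|x|\le\pi/M$. We have
$$\mathrm{Re}\,G(e^{\mathrm i\theta})=\frac UM\sum_{\theta'\in\Lambda'}\big(\mathcal F_M(\theta-\theta')-1\big).$$
This is at least $-1$ everywhere. Every point of a bin of $\Lambda$ lies within $\pi/M$ of $\Lambda'$, so on these bins it is at least $2\log n-1$.

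Let $\eta(x)=1/(1+M|x|)$, where $|x|$ is the distance to $0$ on the circle. Abel summation gives $|G(e^{\mathrm i\theta})|\lesssim U\sum_{\theta'\in\Lambda'}\eta(\theta-\theta')$. By separation, this is $\lesssim\log^2n$. Since $G$ has degree less than $M$, we also have $|G|\lesssim\log^2n$ on $|z|=1+1/M$.

The function $1-e^{-G}$ vanishes at $0$. Let $w_1,\dots,w_m$ be its first $m=\lfloor t/4\rfloor$ Taylor coefficients. By Cauchy's estimate, the absolute values of the remaining coefficients sum to at most $e^{C\log^2n}M\,2^{-m/M}\le n^{-2}$. This proves (1).

Since $\mathrm{Re}\,G\ge-1$, we have $|1-e^{-G}|\le e|G|$ on the unit circle. The truncation error is $\lesssim\min\eta$, so
$$|\hat w(\theta)|\lesssim\log n\sum_{a\in\Lambda}\eta(\theta-\theta_a).$$
Now $\int\eta\lesssim(\log n)/M$, so $\int|\hat w|\lessapprox L/t$. Together with $|\hat w|\le4$, this proves (2).

Let $\eta_2=\eta*\eta$. Then $\Xi(x)\lessapprox\sum_{a,b\in\Lambda}\eta_2(x+\theta_a-\theta_b)$. Like $\eta$, the function $\eta_2$ changes by at most a constant factor under shifts of size $2\pi/n$. Therefore
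$$\int\Xi(\theta+\lambda)d\nu(\lambda)\lessapprox\sum_{z\in\mathbb Z_n}\eta_2(\theta+\theta_z)\sum_{a,b\in\Lambda}\nu_{z-a+b}\lesssim Qn\int\eta_2\lessapprox\frac{nQ}{t^2},$$
which is (3).

For (4), expand $h$ in an orthonormal basis of $H_S$. It suffices to treat one coordinate $b\in H_T$ of norm $1$. Write $b(s)=\int\tilde b(\lambda)e^{\mathrm is\lambda}d\nu(\lambda)$ with $\int|\tilde b|^2d\nu=1$. Parseval's identity gives $\big|\sum_j|w_j|^2e^{\mathrm ijx}\big|\le\Xi(x)$. Hence
$$\sum_j|w_j|^2b(t-j)^2\le\iint|\tilde b(\lambda)||\tilde b(\lambda')|\,\Xi(\lambda-\lambda')\,d\nu\,d\nu\le\sup_\lambda\int\Xi(\lambda-\lambda')d\nu(\lambda').$$
Since $\nu$ is even, (3) concludes. ∎

### C.2 Four Events of High Probability

Let $\zeta_s\sim\mathrm{Bernoulli}(p_s)$ be the coins of the algorithm, and let $\xi_s$ be its uniform points. All of them are drawn in advance as part of the seed. Thus $x_s=\xi_s$ when $\zeta_s=1$.

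Take $J=\lceil2\log n\rceil$. Let $\Phi(x)$ be the vector of values at $x$ of an $L^2(\mathcal S)$-orthonormal basis of $V_J$. For $h\in H$, define vectors $a_s$ by $\Pi_Jh_s=\Phi^\top a_s$. By (S1) and (S2),
$$\dim V_J\lessapprox1,\qquad\sup_x\|\Phi(x)\|\lessapprox1,\qquad\mathrm{Lip}(\Phi^\top a_s)\lessapprox\|a_s\|,\qquad\|h_s-\Phi^\top a_s\|_{C^1}\lesssim n^{-2}\|h\|_H .$$
Finally, let $\delta_t=\sup\{\mathrm{Lip}(h_t):\|h\|_t\le1\}$.

We now describe four events. Each fails with probability $O(n^{-3})$ for a given $t$. In (E3) and (E4), we assume $t>\Gamma B$, and $w$ is the predictor of Lemma C.1 for this $t$.

**(E1) The posterior concentrates:** $\mathrm{Lip}(\varphi_t-f_t)\lessapprox\delta_t+1/n$.

By (A.1), each partial derivative of $f_t-\mu_{t-1}$ at each point is conditionally centered Gaussian with variance at most $\delta_t^2$. Take a union bound over a grid of mesh $n^{-4}$. By Jensen's inequality, $\mathbb E\|f_t-\mu_{t-1}\|_{C^2}\lesssim1$, so this norm is at most $n^3$ with probability $1-O(n^{-3})$. This extends the bound from the grid to $\mathcal S$. Finally, $\sigma_{t-1}(x)=\sup_{\|h\|_t\le1}h_t(x)$ is $\delta_t$-Lipschitz.

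**(E2) The uniform queries control every direction:** if $\|h\|_t\le1$, then $\sum_{s<t}\|a_s\|^2\lessapprox1/p_t$.

We use the matrix Chernoff inequality (Tropp, 2012). It states that a sum of independent positive semidefinite $D\times D$ matrices, each of norm at most $1/\kappa$, with total mean $I$, dominates $I/2$ with probability at least $1-De^{-\kappa/8}$.

On the finite-dimensional space $V_J\otimes H_T$, consider the quadratic forms $\zeta_sh_s(\xi_s)^2$ for $s<t$, together with $\kappa=\lceil C\log n\rceil$ copies of $\|h\|_H^2$. Their total mean is
$$\kappa\|h\|_H^2+\sum_{s<t}p_s\|a_s\|^2,$$
and each of them is at most $1/\kappa$ times this mean. With the required probability, all $h\in V_J\otimes H_T$ thus satisfy
$$\sum_{s<t}p_s\|a_s\|^2\le2\kappa\|h\|_H^2+2\sum_{s<t}\zeta_sh_s(x_s)^2 .$$
Apply this to the projection of a general $h$, and use $p_s\ge p_t$.

**(E3) Uniform queries are rare:** $\sum_j|w_j|^2\zeta_{t-j}\lessapprox p_tL/t$.

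This follows from Bernstein's inequality and Lemma C.1(2), since $p_{t-j}\le2p_t$ and $L/t\le p_t$.

**(E4) The objective is close to one whose maximizers are well spread.**

For a function $u$, define the matrix
$$F(u)=\varpi(u)\,\Phi(x^*(u))\,\Phi(x^*(u))^\top,$$
with $F(u)=0$ if $u$ is unstable. By Lemma A.1(1), $\mathbb EF(g)=I$ and $\|F\|\lessapprox1$. For a sequence of functions $f'=(f'_s)_{s\le n}$, put $v_j=w_j(F(f'_{t-j})-I)$. Using Frobenius norms, define
$$Z_1(f')=\sum_i\|(w*v)_i\|^2,\qquad Z_2(f')=\int\|\hat v\|^2\,|1-\hat w|^2\,d\nu .$$
The event is that $f=f'+h'$ for some $f'$ and $h'$ satisfying
$$\|h'\|_H^2\lesssim\log n,\qquad Z_1(f')\lessapprox nQ/t^2,\qquad Z_2(f')\lessapprox B/t.\tag{C.1}$$

We first bound $\mathbb EZ_1(f)$ and $\mathbb EZ_2(f)$. Fix one entry of $F$. By the Wiener chaos expansion and Mehler's formula (Janson, 1997), its covariance at times $s$ and $s'$ is
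$$\sum_{i\ge1}\mathsf c_i\,k_{s-s'}^{\,i},$$
where the $\mathsf c_i\ge0$ sum to its variance, which is $\lessapprox1$. Its spectral measure is therefore $\nu*\nu''$, where $\nu''=\sum_{i\ge1}\mathsf c_i\nu^{*(i-1)}$ has mass $\lessapprox1$. For the corresponding entry of $v$,
$$\mathbb E|\hat v(\theta)|^2=\int|\hat w(\theta+\lambda)|^2\,d(\nu*\nu'')(\lambda).$$
This is $\lessapprox1$, so $\mathbb EZ_2(f)\lessapprox\varepsilon+n^{-2}\lesssim B/t$. By Parseval's identity and Lemma C.1(3),
$$\mathbb E\sum_i|(w*v)_i|^2=\frac1{2\pi}\int|\hat w|^2\,\mathbb E|\hat v|^2\,d\theta\le16\int\Xi\,d(\nu*\nu'')\lessapprox\frac{nQ}{t^2}.$$
Summing over the entries gives $\mathbb EZ_1(f)\lessapprox nQ/t^2$.

By Markov's inequality, the set of $f'\in C^2(\mathcal S)^n$ on which $Z_1$ and $Z_2$ are at most eight times their means has prior probability at least $3/4$. It contains a compact set $\mathcal A$ of probability at least $1/2$. The Gaussian isoperimetric inequality (Borell, 1975) states that
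$$\mathbb P\big[f\in\mathcal A+\{h:\|h\|_H\le r\}\big]\ge1-e^{-r^2/2}.$$
Taking $r^2=6\log n$ gives (C.1).

### C.3 Proof of Theorem 4.1

Assume that (E1)–(E4) hold for all relevant $t\le n$, which has probability $1-O(n^{-2})$. We prove by induction on $t$ that
$$\mathrm{Lip}(\varphi_t-f_t)^2\le p_t\qquad\text{whenever }\Gamma B<t\le n.\tag{C.2}$$
All earlier steps have $p_t=1$ and are uniform queries.

Fix such a $t$, together with its predictor $w$ and its decomposition $f=f'+h'$. Fix $h$ with $\|h\|_t\le1$. By the definition of $v$,
$$a_t=\underbrace{\Big(a_t-\sum_jw_ja_{t-j}\Big)}_{\rm(I)}\ -\ \underbrace{\sum_jv_ja_{t-j}}_{\rm(II)}\ +\ \underbrace{\sum_jw_jF(f'_{t-j})a_{t-j}}_{\rm(III)} .$$

**Term (I): the prediction error.** We have $\|\Pi_Ju\|_{L^2}\le\|u\|_{H_S}$, and $\nu$ is even. Thus (A.2) and Lemma C.1(1) give $\|{\rm(I)}\|^2\lesssim B/t$.

**Term (II): the resonant bias.** Write $v=w*v+(v-w*v)$. Both sequences are supported in $[1,t/2]$. By Cauchy–Schwarz and (E2), the first contributes a squared norm $\lessapprox Z_1(f')/p_t$.

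The second has Fourier transform $\hat v\,(1-\hat w)$. Applying (A.2) to each of its entries shows that it contributes a squared norm $\lessapprox Z_2(f')$. By (C.1),
$$\|{\rm(II)}\|^2\lessapprox\frac Bt+\frac{nQ}{t^2p_t}.$$

**Term (III): what the queries have measured.** Let $d_s=\|x_s-x^*(f'_s)\|$ if $f'_s$ is stable, and $d_s=0$ otherwise. In the stable case, $F(f'_s)a_s$ is a vector of norm $\lessapprox1$ multiplied by the value of $\Phi^\top a_s$ at $x^*(f'_s)$. In both cases,
$$\|F(f'_s)a_s\|\lessapprox|h_s(x_s)|+n^{-2}+d_s\|a_s\| .$$
Since $\sum_{s<t}h_s(x_s)^2\le\sigma_0^2$, Cauchy–Schwarz and (E2) give
$$\|{\rm(III)}\|^2\lessapprox\|w\|^2+\frac1{p_t}\sum_j|w_j|^2d_{t-j}^2 .$$

Let $3t/4\le s<t$. If $\zeta_s=0$, then $s>\Gamma B$ and $x_s$ maximizes $\varphi_s$. Lemma A.1(2) and the induction hypothesis then yield
$$d_s\le2\,\mathrm{Lip}(\varphi_s-f_s)+2\,\mathrm{Lip}(h'_s)\lesssim\sqrt{p_t}+\|h'_s\|_{H_S}.$$
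If $\zeta_s=1$, then $d_s\le\sqrt d$. Thus $d_s^2\lesssim p_t+\|h'_s\|_{H_S}^2+\zeta_s$ in all cases. By Lemma C.1(2), Lemma C.1(4) and (E3),
$$\|{\rm(III)}\|^2\lessapprox\frac Lt+\frac{nQ}{t^2p_t}.$$

**Closing the induction.** We have $nQ\le B^2$ and $p_t\ge B/t$, so the three bounds give $\|a_t\|^2\lessapprox B/t$. This holds for every $h$ with $\|h\|_t\le1$, hence $\delta_t^2\lessapprox B/t$. By (E1),
$$\mathrm{Lip}(\varphi_t-f_t)^2\lessapprox B/t=p_t/\Gamma .$$
The hidden factor does not depend on $C_0$. Choosing $C_0$ large enough proves (C.2).

**The regret.** On the good event, (C.2) and Lemma A.1(3) give
$$r_t\le2\zeta_t\|f_t\|_\infty+W_{\sqrt{p_t}}(f_t).$$
The right side has expectation $\lesssim p_t$. By Cauchy–Schwarz, the bad event contributes $O(1/n)$, which is $\lesssim p_t$. Summing over $t$ gives $\mathbb ER_n\lesssim\Gamma B\log n$. For $\Lambda=\Lambda_n$ we have $L+n\varepsilon=N_n$, which gives the last claim. ∎

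**Upper bound of Proposition 4.2.** Let the oracle make one free uniform query per step and play a maximizer of $\mu_{t-1}$. Include the free observations in $\|\cdot\|_t$. Then (E1) is unchanged, and (E2) holds with all $p_s=1$.

Take $\Lambda=\Lambda_n$ and $t>\Gamma N_n$. Term (I) and Cauchy–Schwarz give
$$\|a_t\|^2\lessapprox\frac{N_n}t+\|w\|^2\sum_{s<t}\|a_s\|^2\lessapprox\frac{N_n}t .$$
As above, (E1) and Lemma A.1(3) yield $\mathbb Er_t\lessapprox N_n/t$. The first $\Gamma N_n$ steps cost $\lesssim\Gamma N_n$ in total. ∎

## D Proofs of the Corollaries

For $\Lambda\subset\mathbb Z_n$, let $\mathsf r(x)=\#\{(a,b)\in\Lambda^2:a-b=x\}$. Separating the term $x=0$ in Definition 2.4 gives
$$Q(\Lambda)\le|\Lambda|\max_a\nu_a+\max_{x\ne0}\mathsf r(x).\tag{D.1}$$

### D.1 Proof of Corollary 5.1

(1) Let $\Lambda$ be the set of bins that contain some $\pm\omega_i$. Then $|\Lambda|\le2L$, and $\nu$ has no mass outside these bins. By Chernoff's bound and a union bound, every bin contains $O(\log n)$ atoms, except with probability $1/n$. The first term of (D.1) is then $O(\log n)$.

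Fix $x\ne0$ and reveal the $\omega_i$ one at a time. Each adds at most two opposite bins $\pm a$ to $\Lambda$, and so increases $\mathsf r(x)$ by at most $4$. An increase requires that $a\pm x$ is already in $\Lambda$, or that $2a=\pm x$. This leaves at most $4L+4$ values of $a$. Hence $\mathsf r(x)$ is stochastically dominated by four times a $\mathrm{Binomial}(L,\min(1,8L/n))$ variable.

It follows that $\max_{x\ne0}\mathsf r(x)\lesssim L^2/n+\log n$, except with probability $1/n$. So $Q(\Lambda)\lesssim L^2/n+\log n$, and Theorem 4.1 gives $R_n^*\lessapprox L+\sqrt n$.

Every atom has mass at least $1/n$, so $N_n=|\Lambda|$. Each $\omega_i$ falls outside the bins of $\omega_1,\dots,\omega_{i-1}$ with conditional probability at least $1/2$. By Hoeffding's inequality, $N_n\ge L/4$ except with probability $e^{-L/8}$. This is at most $1/n$ unless $L<8\log n$, in which case $L\lessapprox1\le N_n$. Theorem 3.1 with $P_n\ge1$ gives the matching lower bound.

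(2) The measure $\nu$ is uniform on a subgroup of order $2L+1\le n$. Its elements lie in distinct bins and are all symmetries. Thus $N_n=2L+1$, $P_n\ge2L+1$ and $Q_n\le2L+1$. Theorems 3.1 and 4.1 give the claim.

In both cases $N_n=\tilde\Theta(L)$, so Proposition 4.2 gives the regret of the oracle. We have $\gamma_n\gtrsim N_n$ by (B.2). Conversely, $\gamma_n\le(2L+1)\gamma_n(k_S)\lessapprox L$ by Lemma 4.1 of Bardou and Thiran (2025) and the polylogarithmic information gain of the RBF kernel (Srinivas et al., 2010). ∎

### D.2 Proof of Corollary 5.2

**Information rate.** The $2L$ bumps have disjoint supports, which cover a fraction $2L/M=1/q$ of the circle. Hence
$$\rho=\frac1{2q}\int_{-1/2}^{1/2}\log\left(1+q\,\mathsf b(x)/\sigma_0^2\right)dx=\Theta(q^{-1}\log q),$$
whatever $L$ is.

**Upper bounds.** Take the horizon $n=M$ and $\Lambda=A\cup(-A)$. Each bump fills one bin, of mass $1/(2L)$. Since $M>32L^2$, distinct differences of elements of $\Lambda$ remain distinct modulo $M$. The Sidon property gives $\mathsf r(x)\le6$ for $x\ne0$, so $Q(\Lambda)\le7$ by (D.1).

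Theorem 4.1 yields $R_M^*\lessapprox L+\sqrt M\lesssim\sqrt M$, and Proposition 4.2 yields $R_M^{\rm or}\lessapprox L$. Here $\log M\le2\log q$. By restarting every $M$ steps, the two slopes are at most $\tilde O(M^{-1/2})$ and $\tilde O(1/q)$, respectively.

**Lower bounds.** For every $n$, Jensen's inequality on each bin gives
$$\frac{N_n}n\ge\frac1{2\pi}\int\min(1,s_\Delta)\,d\theta\gtrsim\frac1q .$$
By Proposition 4.2, the slope of the oracle is $\gtrsim1/q$.

For $\lambda=2\pi y/M$, the positive part of $\nu^\lambda-2\nu$ has mass at most $\int(\mathsf b(z)-2\mathsf b(z+y))_+dz$. Let $|y|\le c/\log^2q$, and distinguish two cases.

- If $1-4z^2\le1/(2\log q)$, then $\mathsf b(z)\lesssim q^{-2}$.
- Otherwise, $|(\log\mathsf b)'|\lesssim\log^2q$ between $z$ and $z+y$, so that $\mathsf b(z)\le2\mathsf b(z+y)$ for small $c$.

The mass is thus $\lesssim q^{-2}$, which is less than $N_n/n$ for large $q$. All these $\lambda$ are symmetries, and therefore
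$$P_n\gtrsim\frac n{M\log^2q}.$$
The logarithm in Theorem 3.1 depends only on $n/P_n$. Hence $R_n^*/n\ge cM^{-1/2}/\log^Cq$ for every $n$.

Since $M=2qL$, the slope of point queries is $\tilde\Theta((qL)^{-1/2})=\tilde\Theta(\sqrt{\rho/L})$. Taking $L$ of order $q^{2\alpha-1}$ gives the exponent $\alpha$. ∎
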